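# Tight Bounds on the Network Size Needed to Force a Strategic Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a network choose one at a time between two options, $Y$ and $N$. Each earns one unit per matching neighbor, plus $\pi$ for following a private preference, which is $Y$ with probability $p$. Martin, Schoenebeck, and Wellman showed that for $\pi<2$, a scheduler who commits to an adaptive order can make every strategic agent choose $Y$ on a network of $\Theta(p^{-3})$ agents. We determine how far this size can be reduced. For every fixed $\pi>0$, with $k=\lceil\pi\rceil$ and $p\to0$, the smallest network on which such a scheduler can force full adoption has

$$\Theta\!\left(p^{-\frac{k}{k+1}}\,\big(\log\tfrac1p\big)^{-\frac{k-1}{k+1}}\right)$$

agents. At this size everyone adopts $Y$ although, with probability tending to one, nobody prefers it. On every network smaller by a suitable constant factor, every schedule yields less than one adopter in expectation. We determine the largest possible expectation in this range up to constant factors, and it tends to zero when $\pi>1$.

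## 1. Introduction

When people benefit from matching their neighbors, the order in which they decide can settle which product takes over a network. If agents are *myopic* and react only to past choices, an unpopular product needs some agent who likes it to get started. *Strategic* agents also react to the choices they expect from others, so they may adopt a product because of supporters who merely might exist.

This possibility should lose its force in a small enough population. How many agents does a scheduler need in order to turn a rare preference into certain adoption? What can it achieve with fewer? We answer both questions up to constant factors, for fixed preference strength and a scheduler who can commit to its schedule.

### 1.1 Approach

An agent with $\Theta(n)$ neighbors can be swayed by a cascade that has probability only $\Theta(1/n)$. To threaten such a cascade, the scheduler needs a list of about $D=1/(pn)$ agents, any one of whom would start it by choosing $Y$. A listed agent may start it indirectly, by making a further threat available.

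Nested threats therefore behave like a deterministic game. One player repeatedly lists $D$ agents, and an opponent decides which of them is the first to choose $Y$. The first player aims to give some agent $\lceil\pi\rceil$ more $Y$-neighbors than $N$-neighbors. Our lower bound comes from a strategy for the opponent that works on every graph. Our construction comes from a strategy for the first player on a particular forest.

### 1.2 Results of Martin et al. for strategic agents

Martin, Schoenebeck, and Wellman [2014] introduce the model used here. They show that strategic and myopic adoption can differ by almost 100% in either direction, and that nonadaptive schedules yield at most $pn$ expected adopters.

Their example of full strategic adoption is the *cloud graph*. It uses $\pi<2$ and two clouds whose sizes satisfy $ap^2>\pi$ and $bp>a(1-p)+\pi$, which takes $\Theta(p^{-3})$ agents. We borrow its central idea, which is to threaten a high-degree agent with $Y$-neighbors should it choose $N$.

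### 1.3 Related work

Chierichetti, Kleinberg, and Panconesi [2012] pose the scheduling problem for myopic agents, building on Arthur [1989]. Hajiaghayi, Mahini, and Sawant [2013] extend it to heterogeneous agents, and Cao, Chen, and Wang [2013] to negative externalities. For strategic agents, we know of no earlier lower bound on network size and no construction asymptotically smaller than the cloud graph.

Farrell and Saloner [1985] show by backward induction that sequential adopters with complete information reach an outcome they unanimously prefer. Our results measure how much doubt about preferences this conclusion tolerates on a network with an adaptive order of moves. The power of remote contingencies over coordination is familiar from Rubinstein [1989].

Our lower bound adapts the potential method of Erdős and Selfridge [1973], and our list game is a variant of the Waiter–Client games of Beck [2008]. In those games all unchosen elements of an offer are discarded, and Waiter needs at least $D^k$ winning sets of size $k$ to win with offers of size $D$ (see Bednarska-Bzdęga et al. [2016]). Here the elements listed after the chosen one remain available, which accounts for the logarithmic factor. The proofs below do not depend on any of these results.

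## 2. Model

The agents are the $n$ vertices of a finite simple graph $G=(V,E)$. Each has an independent private *type*, which is $Y$ with probability $p\in(0,1/2)$ and $N$ otherwise. Agents make public, irrevocable choices one at a time. An agent receives $\pi>0$ if it chooses its type, and $1$ for each neighbor whose final choice equals its own.

A *situation* is an element $s\in\{Y,N,U\}^V$, where $U$ means undecided. We write $s[v\leftarrow c]$ for the situation after $v$ chooses $c$. A *schedule* assigns to each unfinished situation the undecided agent who moves next. It is announced in advance and is binding.

Strategic agents maximize expected utility and choose their type when indifferent, so backward induction determines play from every situation. The *performance* of a schedule is the expected number of agents who choose $Y$, starting from the *empty* situation in which all are undecided.

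The *surplus* $\sigma_v(s)$ is the number of neighbors of $v$ who have chosen $Y$ minus the number who have chosen $N$. It is defined whether or not $v$ has decided. Suppose $v$ moves in $s$. Among its undecided neighbors, let $y$ be the expected number who choose $Y$ if $v$ chooses $N$, and let $z$ be the expected number who choose $N$ if $v$ chooses $Y$. The gain to $v$ from choosing $Y$ rather than $N$ is

$$\sigma_v(s)+y-z\pm\pi, \tag{1}$$

with the plus sign for type $Y$ and the minus sign for type $N$.

A situation is *forcible* if, under some schedule, all its undecided agents choose $Y$ whatever their types. Performance $n$ is attainable exactly when the empty situation is forcible.

Throughout, logarithms have base 2, and

$$k=\lceil\pi\rceil,\qquad \delta=\pi-k+1\in(0,1].$$

Constants in asymptotic notation depend only on $\pi$.

## 3. Roadmap of Results

Let $A(n,p)$ be the greatest strategic performance over all graphs on $n$ agents and all schedules. Define

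$$\nu=\left(p^{k}\log^{k-1}\tfrac1p\right)^{-1/(k+1)}.$$

**Theorem 3.1.** *For every $\pi>0$ there are constants $c,C,p_0>0$ such that the following hold for all $0<p\le p_0$.*

1. *If $n\ge C\nu$, then $A(n,p)=n$, and a connected bipartite graph attains this value.*
2. *If $1\le n\le c\nu$, then $A(n,p)<1$, and*

$$A(n,p)=\Theta\!\left(pn+p^kn^{k+1}\log^{\max\{k-2,\,0\}}\tfrac1p\right).$$

The first values of the threshold are as follows.

| Preference strength | Agents needed for full adoption |
|---|---|
| $0<\pi\le1$ | $\Theta(p^{-1/2})$ |
| $1<\pi\le2$ | $\Theta(p^{-2/3}\log^{-1/3}(1/p))$ |
| $2<\pi\le3$ | $\Theta(p^{-3/4}\log^{-1/2}(1/p))$ |

For $\pi>1$, the second term in part 2 equals $(n/\nu)^{k+1}/\log(1/p)$. Thus a constant factor in $n$ separates networks where, with high probability, nobody adopts from networks where everybody does.

- In Section 4 we bound performance on arbitrary graphs, proving the upper bounds in part 2.
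- In Section 5 we construct the graphs for part 1.
- In Section 6 we complete part 2 and compare with myopic agents.

Two lemmas used in the construction are proved in the appendices.

## 4. Small Networks Resist Adoption

Fix any graph and any schedule. In this section, set

$$D=\frac{\delta}{pn},\qquad \lambda=\frac{D}{2\log(n+1)},$$

and assume that $D\ge8$ and $\lambda\ge1$.

**Theorem 4.1.** *If also $24n\le D\lambda^{k-1}$, then performance is at most $pn(H+2)\le3\delta/4$, where $H=n$ for $k=1$ and $H=24n/(D\lambda^{k-2})$ for $k\ge2$.*

The proof uses three lemmas. We first show that a large expected number of adopters requires many separate opportunities for adoption to begin. We then show that a small graph cannot keep supplying them.

**Branches.** Let $W(s)$ be the expected number of agents undecided in $s$ who go on to choose $Y$. Call $s$ *hot* if $W(s)>\delta$. Call it *calm* if $\sigma_v(s)\le k-1$ for every $v\in V$.

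Suppose $s$ has $m$ undecided agents. Follow the schedule from $s_0=s$ as though each of them chose $N$. That is, let $v_i$ be the agent scheduled in $s_{i-1}$, and put

$$s_i=s_{i-1}[v_i\leftarrow N],\qquad s_i'=s_{i-1}[v_i\leftarrow Y]\qquad(1\le i\le m).$$

We call $s_1',\dots,s_m'$ the *branches* of $s$. They need not occur in equilibrium. No surplus increases along $s_0,\dots,s_m$.

**Lemma 4.2.** *If $s$ is calm and has $h\le D-2$ hot branches, then $W(s)\le pn(h+2)\le\delta$. In particular, a calm hot situation has more than $D-2$ hot branches.*

*Proof.* Let $B_i=p\sum_{j>i}(1+W(s_j'))$. Each term $1+W(s_j')$ is at most $n$, and is at most $2$ unless $s_j'$ is hot. Hence $B_i\le B_0\le pn(h+2)\le\delta$.

We show that $W(s_i)\le B_i$ by downward induction, starting from $W(s_m)=0$. Suppose it holds for $i$. For an $N$-type $v_i$, the gain (1) is at most $(k-1)+W(s_i)-\pi\le0$, so this agent chooses $N$. Therefore $v_i$ chooses $Y$ with probability at most $p$, and

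$$W(s_{i-1})\le W(s_i)+p\,(1+W(s_i'))\le B_{i-1}.\qquad\square$$

**A potential.** Define

$$\Phi(s)=\sum_{v\in V}\lambda^{\sigma_v(s)}.$$

The $Y$ choice in a branch raises the potential, and the $N$ choices before it lower the potential. Among many branches, there is one where the increase is nearly or fully offset.

**Lemma 4.3.** *Any $r\ge1$ branches of $s$ include one with potential at most $(1+\varepsilon_r)\Phi(s)$, where*

$$\varepsilon_r=\frac1{(1+1/\lambda)^r-1}.$$

*Moreover $\varepsilon_r\le\lambda/r$, and $\varepsilon_r\le1/n$ when $r\ge D/2$.*

*Proof.* Let $a_i$ be the sum of $\lambda^{\sigma_v(s_{i-1})}$ over the neighbors $v$ of $v_i$, and let $d_i=(1-1/\lambda)a_i\ge0$. Then

$$\Phi(s_i)=\Phi(s_{i-1})-d_i,\qquad \Phi(s_i')=\Phi(s_{i-1})+\lambda d_i.$$

It follows that $\sum_i d_i\le\Phi(s)$ and

$$\Phi(s_i')=\Phi(s)+\lambda d_i-\sum_{j<i}d_j.$$

Suppose the branches $i_1<\dots<i_r$ all violate the claimed bound. Put $x_t=\varepsilon_r\Phi(s)+d_{i_1}+\dots+d_{i_t}$ for $0\le t\le r$. The last display gives $\lambda d_{i_t}>x_{t-1}$, so $x_t>(1+1/\lambda)x_{t-1}$. Hence

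$$x_r>(1+1/\lambda)^r\varepsilon_r\Phi(s)=(1+\varepsilon_r)\Phi(s),$$

which contradicts $\sum_i d_i\le\Phi(s)$.

Bernoulli's inequality gives $\varepsilon_r\le\lambda/r$ and $(1+1/\lambda)^\lambda\ge2$. If $r\ge D/2=\lambda\log(n+1)$, the latter gives $(1+1/\lambda)^r\ge n+1$. $\square$

**Lemma 4.4.** *Every calm hot situation has potential greater than $T=D\lambda^{k-1}/12$.*

*Proof.* First consider a calm hot situation $s$ with $\Phi(s)\le3T$. Call an agent *critical* if its surplus in $s$ is $k-1$. There are at most $3T/\lambda^{k-1}=D/4$ critical agents.

If a branch $s_i'$ is not calm, then some neighbor $v$ of $v_i$ has surplus $k-1$ in $s_{i-1}$. This $v$ is critical, and $v_i$ is its first neighbor in the sequence $v_1,v_2,\dots$. Each critical agent therefore accounts for at most one branch that is not calm.

By Lemma 4.2, more than $D-2\ge3D/4$ branches are hot. So at least $D/2$ branches are both calm and hot. By Lemma 4.3, one of these has potential at most $(1+1/n)\Phi(s)$.

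Now suppose some calm hot situation has potential at most $T$. Since $(1+1/n)^n<3$, we can apply the preceding step $n+1$ times in succession. Each step increases the number of decided agents, which is impossible with $n$ agents. $\square$

*Proof of Theorem 4.1.* The empty situation is calm and has potential $n$. Let $h$ be its number of hot branches. We claim that $h\le H$. This is immediate if $k=1$ or $h=0$.

Otherwise $k\ge2$, and every branch is calm because it contains only one $Y$. Lemma 4.3 gives a hot branch with potential at most $n(1+\lambda/h)$. By Lemma 4.4 this potential exceeds $T$. As $T\ge2n$, we obtain $n\lambda/h>T/2$, and so $h<2n\lambda/T=H$.

For $k=1$ we have $H\le D/24$, and for $k\ge2$ we have $H\le\lambda\le D/2$. In both cases $H+2\le3D/4$, and Lemma 4.2 finishes the proof. $\square$

*Proof of the upper bounds in Theorem 3.1(2).* Take $c\le1$, so that $n\le\nu\le p^{-k/(k+1)}$ and $D\ge\delta p^{-1/(k+1)}$. For small $p$ we have $n+1\le1/p$, $D\ge8$, and $\lambda\ge D/(2\log(1/p))\ge1$. Also

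$$\frac{24n}{D\lambda^{k-1}}\le\frac{24\cdot2^{k-1}}{\delta^k}\left(\frac n\nu\right)^{k+1},$$

which is at most $1$ for small enough $c$. So Theorem 4.1 applies, and performance is below $1$. The term $pnH$ equals $pn^2$ for $k=1$, and is $O(p^kn^{k+1}\log^{k-2}(1/p))$ for $k\ge2$. $\square$

## 5. Forcing Full Adoption

We now match the bound of Section 4. We first describe a deterministic game, and then a graph that converts a winning strategy in that game into a schedule. From here on, $D$ is an integer parameter.

**The list game.** A rooted forest has *depth $k$* if each root-to-leaf path has exactly $k$ nodes. A *position* labels some nodes $Y$ or $N$. A *$Y$-path* is a root-to-leaf path labeled entirely $Y$.

In each round, Lister names a sequence $x_1,\dots,x_D$ of distinct unlabeled nodes, and Picker selects an index $i$. Then $x_1,\dots,x_{i-1}$ are labeled $N$ and $x_i$ is labeled $Y$. The later nodes stay unlabeled. A position is *$D$-winning* if it has a $Y$-path or, recursively, if Lister has a list whose $D$ outcomes are all $D$-winning.

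**Lemma 5.1.** *For all integers $k\ge1$ and $D\ge16$, there is a forest of depth $k$ with at most $D\,(160D/\log D)^{k-1}$ leaves whose empty position is $D$-winning.*

The proof, in Appendix A, lists subtrees in geometrically increasing order of size. This mirrors the geometric growth in the proof of Lemma 4.3.

**The layered graph.** Let $F$ be a forest of depth $k$ with $f$ nodes and $\ell$ leaves, and let $M\ge k+1$. The graph $G(F,M)$ has five layers.

1. The *probes* are the nodes of $F$, together with one *spare* for each leaf.
2. Each leaf has $k+3$ *relays*. Each of them is adjacent to the leaf's spare and to the $k$ nodes on its root-to-leaf path.
3. The *core* has $2f+2k+2$ agents, each adjacent to every relay.
4. The *crowd* has $M$ agents, each adjacent to the whole core.
5. There are $2f+k+1$ *hubs*, each adjacent to the whole crowd.

There are no other edges. In particular, the edges of $F$ are not edges of the graph. The graph is connected and bipartite. Since $f\le k\ell$, the number of agents outside the crowd is

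$$5f+(k+4)\ell+3k+3\le16k\ell. \tag{2}$$

A situation is *clean* if every decided agent is a hub or a node of $F$. The choices of the nodes of $F$ define its position in the list game.

**Theorem 5.2.** *Suppose $M\min\{pD,1\}>2\pi$. A clean situation on $G(F,M)$ is forcible if its position is $D$-winning and the number of hubs who have chosen $N$ is at most the number of decided nodes of $F$.*

We use three lemmas, of which the first two hold on any graph. Play from a situation depends only on how the schedule treats extensions of that situation. We may therefore specify a schedule independently after different choices by the same agent.

**Lemma 5.3.** *Suppose $v$ is undecided in $s$ and $s[v\leftarrow Y]$ is forcible. Suppose also that, under some schedule from $s[v\leftarrow N]$, an expected number $y$ of the undecided neighbors of $v$ choose $Y$, where $\sigma_v(s)+y>\pi$. Then $s$ is forcible. The second hypothesis holds automatically if $\sigma_v(s)>\pi$.*

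*Proof.* Schedule $v$. Use the forcing schedule after $Y$ and the given schedule after $N$. Then $z=0$ in (1), so both types strictly prefer $Y$. $\square$

**Lemma 5.4.** *Let $x_1,\dots,x_r$ be distinct undecided agents in $s$. Suppose that for each $i$, the situation $s[x_1,\dots,x_{i-1}\leftarrow N,\ x_i\leftarrow Y]$ is forcible and gives $x_i$ surplus at least $-\pi$. Then under some schedule from $s$, all undecided agents outside the list choose $Y$ with probability at least $\frac12\min\{pr,1\}$.*

*Proof.* Schedule $x_1,x_2,\dots$ until one chooses $Y$, and then use the corresponding forcing schedule. If none does, continue arbitrarily. When $x_i$ is reached in this list, it has $z=0$ in (1), so it chooses $Y$ if its type is $Y$. Hence some listed agent chooses $Y$ with probability at least $1-(1-p)^r\ge\frac12\min\{pr,1\}$. $\square$

**Lemma 5.5.** *A clean situation on $G(F,M)$ is forcible if it has a $Y$-path, or if the hubs who chose $Y$ outnumber those who chose $N$ by at least $k+1$.*

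We prove this lemma in Appendix B by scheduling the layers one after another.

*Proof of Theorem 5.2.* We use induction on the number of undecided agents. Let $s$ satisfy the hypotheses. If Lemma 5.5 applies, we are done. Otherwise at most $f$ hubs have chosen $N$ and at most $f+k$ have chosen $Y$, so some hub $v$ is undecided.

The situation $s[v\leftarrow Y]$ satisfies the hypotheses, and is forcible by induction.

Since $s$ has no $Y$-path, Lister has a list $x_1,\dots,x_D$ whose outcomes are all $D$-winning. Consider the situations

$$s[v\leftarrow N,\ x_1,\dots,x_{i-1}\leftarrow N,\ x_i\leftarrow Y],\qquad 1\le i\le D.$$

Each is clean and has a $D$-winning position. Each has one more $N$-hub than $s$, and at least one more decided node of $F$. So each is forcible by induction.

The listed agents have surplus $0$, because no relay has decided. By Lemma 5.4, some schedule from $s[v\leftarrow N]$ gives $v$ at least $\frac M2\min\{pD,1\}>\pi$ expected $Y$-neighbors. Since $\sigma_v(s)=0$, Lemma 5.3 shows that $s$ is forcible. $\square$

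*Proof of Theorem 3.1(1).* Let $D=\lceil1/(p\nu)\rceil$. Since $p\nu\le p^{1/(k+1)}$, for small $p$ we have

$$16\le D\le\frac2{p\nu},\qquad \log D\ge\frac{\log(1/p)}{k+1}.$$

We may also assume $\nu\ge1$. The forest $F$ of Lemma 5.1 then has

$$\ell=O\!\left((p\nu)^{-k}\log^{-(k-1)}\tfrac1p\right)=O(\nu)$$

leaves. By (2), there is a constant $C$ such that, for every $n\ge C\nu$, the graph $G(F,M)$ has exactly $n$ agents for some $M\ge(2k+1)\nu$. For this $M$,

$$M\min\{pD,1\}\ge M/\nu>2\pi.$$

Theorem 5.2 now shows that the empty situation is forcible. $\square$

In actual play, $k+1$ hubs choose $Y$ and everyone else follows. The list game would be played only after a deviation.

## 6. Further Results

**Optimal performance below the threshold.** When the graph is too small to force adoption outright, the scheduler can wait for one $Y$-type agent and force adoption from there. This is optimal up to a constant factor whenever it beats the edgeless graph.

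*Proof of the lower bound in Theorem 3.1(2).* The edgeless graph has performance $pn$, so it remains to attain the second term. Let $D=\lceil5k/(pn)\rceil$. Since $n\le\nu$, we have $pn\le1$ and $D\ge p^{-1/(k+1)}\ge16$ for small $p$.

For $k\ge2$, let $F_0$ be the forest of depth $k-1$ from Lemma 5.1. Its number of leaves is

$$\ell_0=O\!\left((pn)^{-(k-1)}\log^{-(k-2)}\tfrac1p\right).$$

For $k=1$, let $F_0$ be empty and put $\ell_0=1$. In both cases it suffices to achieve performance $\Omega(pn^2/\ell_0)$.

Let $r=\lfloor n/(32k\ell_0)\rfloor$. If $r=0$, then $pn^2/\ell_0<32k\,pn$, and the edgeless graph suffices. Otherwise, let $F$ consist of $r$ trees, each formed by placing a new root above the roots of a copy of $F_0$. This forest has depth $k$ and $r\ell_0$ leaves. By (2), $G(F,M)$ has $n$ agents for some $M\ge n/2\ge16k$. Hence $M\min\{pD,1\}\ge5k/2>2\pi$.

List the $r$ roots of $F$. Whichever is the first to choose $Y$, the resulting position is $D$-winning: for $k=1$ it has a $Y$-path, and for $k\ge2$ Lister plays in the copy of $F_0$ below that root. Each such situation is forcible by Theorem 5.2, and the roots have surplus $0$. Since $pr\le1$, Lemma 5.4 gives performance at least

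$$\frac{Mpr}{2}\ge\frac{pn^2}{256k\ell_0}.\qquad\square$$

**Myopic agents.** Our smallest fully adopting graphs have $pn=O(p\nu)\to0$. With probability tending to one, all their agents have type $N$, in which case myopic agents all choose $N$ under any schedule. These graphs therefore exhibit the gap of Martin et al. between 100% strategic and nearly 0% myopic adoption, at the least possible order of size.

For comparison, we record how many agents myopic adoption requires. A myopic agent chooses its type if its surplus lies in $[-\pi,\pi]$, and otherwise follows the majority of its decided neighbors. The argument is the standard biased random walk estimate, which Martin et al. also apply to the cloud graph.

**Proposition 6.1.** *Myopic performance is at most $pn+n^2\big(\tfrac p{1-p}\big)^{\lfloor\pi\rfloor+1}$ on every graph and under every schedule. As $p\to0$, a fixed positive expected fraction of adopters therefore requires at least a constant multiple of $p^{-\lfloor\pi\rfloor-1}$ agents.*

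*Proof.* Let $\kappa=\lfloor\pi\rfloor+1$ and $\mu=(1-p)/p$. Stop the process if some surplus reaches $\kappa$. Until then only $Y$-types choose $Y$, so each choice is $Y$ with conditional probability at most $p$. Since $p\mu+(1-p)/\mu=1$, each stopped process $\mu^{\sigma_v}$ is a supermartingale starting at $1$. By a union bound, some surplus reaches $\kappa$ with probability at most $n\mu^{-\kappa}$. In that event at most $n$ agents adopt, and otherwise only $Y$-types do. $\square$

## 7. Conclusion

For each fixed $\pi$, we have determined up to a constant factor how many strategic agents a committed scheduler needs to force adoption of a rare preference. The number is always $o(1/p)$, whereas myopic agents need $\Omega(p^{-\lfloor\pi\rfloor-1})$. Its exponent jumps as $\pi$ passes each integer. A constant factor below the threshold, no graph and no schedule yield even one adopter in expectation.

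Two questions remain open. We have not determined $A(n,p)$ between $c\nu$ and $C\nu$, or whether the transition occurs at a sharp constant. Also, the bound of Section 4 covers every schedule, including those that are optimal in every subgame, but our construction uses commitment. We do not know whether a scheduler limited to credible threats needs a larger network.

## A. List Game Appendix

*Proof of Lemma 5.1.* Set

$$L=\left\lfloor\tfrac14\log D\right\rfloor\ge1,\qquad q=4^L,\qquad b=\lceil D/L\rceil,\qquad B=2Lq.$$

Since $L^2\le q\le\sqrt D$, we have $B\le2D/L\le2b$. We also have $b\le D$ and $b\le2D/L\le16D/\log D$.

We define forests called *blocks* recursively. A block of depth $1$ is a single node. A block of depth $t+1$ has $q/2^j$ roots of *class $j$*, for each $j=0,\dots,2L-1$. A root of class $j$ has *weight* $2^j$, and its children are all the roots of $2^j$ fresh blocks of depth $t$. Each class thus has at least two roots and total weight $q$. A block of depth $t+1$ contains $B$ blocks of depth $t$, and so has $B^t$ leaves.

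Call a block inside a larger forest *open* if it is entirely unlabeled and all proper ancestors of its roots are labeled $Y$.

**Claim.** *From $m\ge b$ disjoint open blocks of depth $t+1$, Lister can force at least $mB/(8b)$ disjoint open blocks of depth $t$.*

Pool the roots of the $m$ blocks. Each class has at least $2m\ge2b$ roots and total weight $mq$. While at least $L$ classes have $b$ or more unlabeled roots, Lister takes $b$ unlabeled roots from each of $L$ such classes. It sorts these $bL\ge D$ roots by increasing class and lists the first $D$.

If Picker selects a root of class $j$, the total weight labeled in that round is at most $b(1+2+\dots+2^j)<2b\cdot2^j$. So at least a $1/(2b)$ fraction of all labeled weight receives the label $Y$.

When the procedure stops, more than $L$ classes have fewer than $b$ unlabeled roots. At least half of each such class is labeled, so the labeled weight is at least $Lmq/2=mB/4$. The weight labeled $Y$ is therefore at least $mB/(8b)$. A root labeled $Y$ opens as many blocks of depth $t$ as its weight, which proves the claim.

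Now let $\gamma=\lceil8b/B\rceil$, and let $F$ consist of $D\gamma^{k-1}$ blocks of depth $k$. By the claim, Lister can obtain $D\gamma^{t-1}$ open blocks of depth $t$, successively for $t=k-1,\dots,1$. The claim applies at each stage because there are at least $D\ge b$ open blocks. At the end there are $D$ open leaves. Lister lists them, and any selection completes a $Y$-path.

Finally, $\gamma B\le8b+B\le10b$, so the number of leaves of $F$ is

$$D(\gamma B)^{k-1}\le D\,(160D/\log D)^{k-1}.\qquad\square$$

## B. Layered Graph Appendix

*Proof of Lemma 5.5.* A *sweep* is an ordering of the undecided agents in which each has surplus at least $k+1$ if all its predecessors choose $Y$. Since $k+1>\pi$, repeated application of Lemma 5.3 shows that a situation with a sweep is forcible. We first exhibit sweeps in two cases.

(a) *The situation is clean, and $Y$-hubs outnumber $N$-hubs by at least $k+1$.* Begin with the crowd, whose surpluses are at least $k+1$. Continue with the core, whose surpluses are then $M\ge k+1$.

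(b) *The core and crowd are undecided, $Y$-relays outnumber $N$-relays by at least $k+1$, and no undecided probe is adjacent to an $N$-relay.* Begin with the core, whose surpluses are at least $k+1$. Continue with the crowd, whose surpluses are then at least $(2f+2k+2)-(2f+k+1)=k+1$.

In both cases, finish with the undecided relays, probes, and hubs, in that order. Each such relay has surplus at least $(2f+2k+2)-(k+1)\ge k+1$. Each such probe has at least $k+3$ neighbors, all of whom have then chosen $Y$. Each such hub has surplus $M$.

Case (a) proves the assertion about hubs. Now let $s$ be clean and contain a $Y$-path. Choose relays $g_1,\dots,g_{k+1}$ of the leaf of that path, and put $s_j=s[g_1,\dots,g_j\leftarrow Y]$. The situation $s_{k+1}$ is forcible by (b). It suffices to show that $s_{j-1}$ is forcible whenever $s_j$ is.

In $s_{j-1}$, the relay $g_j$ has surplus exactly $k$. If $\pi<k$, Lemma 5.3 applies at once.

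If $\pi=k$, we need a schedule from $s^*=s_{j-1}[g_j\leftarrow N]$ under which some undecided neighbor of $g_j$ chooses $Y$ with positive probability. Let $x$ be the spare of the leaf. Its surplus in $s^*$ is $j-2\ge-1\ge-\pi$.

In $s^*[x\leftarrow Y]$, every undecided relay of the leaf has surplus $k+1$. After these relays choose $Y$, there are $k+2$ $Y$-relays and one $N$-relay, and all probes adjacent to the $N$-relay have decided. This is case (b), so $s^*[x\leftarrow Y]$ has a sweep and is forcible.

Lemma 5.4, applied to the one-element list $x$, now gives a schedule from $s^*$ under which the whole core chooses $Y$ with positive probability. Thus $y>0$ and $\sigma_{g_j}(s_{j-1})+y>\pi$. By Lemma 5.3, $s_{j-1}$ is forcible. $\square$
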